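\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,a4wide}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\setN}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Hil}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}
\title{UPI: an invariant estimation method that is consistent in general}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An invariant estimation method cannot be told which coordinate of the parameter
is the structural one. To solve problems of Neyman-Scott type in general, it must
therefore estimate all estimable functions of the parameter at once. Whether a
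method can be both invariant and consistent in general was left open by Brand,
and is the subject of a conjecture of Dowe. We construct such a method. For every
dominated problem with a proper prior, we give one nonrandomised estimator whose
plug-in error, averaged over the prior, is at most an absolute constant times the
minimax root mean square error, simultaneously for all Hilbert-valued functions
of the parameter. No smoothness, independence or dimension condition is needed.
In squared error, the cost is a factor $2+\varepsilon$ for continuous
observations and a logarithm in general, and both are optimal. We also show that
no prior-free method and no invariant Bayes estimator is consistent in this
generality.
\end{abstract}

\begin{keyword}
Neyman-Scott \sep invariance \sep partial consistency \sep plug-in estimation
\sep Dowe's conjecture \sep spectral sparsification
\end{keyword}
\end{frontmatter}

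\section{Introduction}

In \cite{NS}, Neyman and Scott showed that maximum likelihood can converge to the
wrong value of a structural parameter when incidental parameters accumulate with
the data. Most of the remedies proposed since treat one model at a time (see
\cite{Lancaster} for a review), and begin by declaring which parameter is of
interest.

Dowe et al.\ \cite{DBOW} asked for more: a joint estimate of all the parameters,
independent of how the problem is represented, whose structural part is
consistent. Dowe conjectured that in general this can be achieved only by Minimum
Message Length (MML) and closely related Bayesian methods \cite[p.~539]{Dowe}.
Strict MML itself does not achieve it \cite{BrandMML,BH}. Brand \cite{RKL}
proposed RKL, the Bayes estimator for reverse Kullback-Leibler loss, as an
invariant solution to the Gaussian Neyman-Scott problem, and left open whether
any method is both invariant and consistent on general estimation problems.
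Brand and Hendrey \cite{BH} showed that the posterior mode is such a method for
discrete problems in which the whole parameter can be learned. This excludes the
partially consistent problems that prompted the question.

The difficulty is that any function $\psi(\theta)$ is the first coordinate of the
representation $(\psi(\theta),\theta)$. An invariant method must therefore return
a single $\hat\theta$ for which $\psi(\hat\theta)$ is a good estimate of
$\psi(\theta)$, for every $\psi$ that can be estimated at all. Estimators with
this property for restricted families of $\psi$ include triple-goal estimators
\cite{ShenLouis}, the plug-in estimators of Bickel and Ritov \cite{BR}, and
profile maximum likelihood \cite{ADOS}. If risk is maximised over $\theta$, some
restriction is unavoidable \cite{BR,Han}.

If risk is averaged over the prior, there is a well-known randomised solution: a
draw from the posterior, which Wallace \cite{Wallace} called a \emph{false
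oracle}. Its mean square error is twice the Bayes risk for every $\psi$
(cf.\ \cite{CoverHart,BM}). It is not, however, a function of the observation.
For continuous observations, randomisation can be removed for finitely many
criteria \cite{DWW}, and optimal transport does so for a fixed Euclidean loss
\cite{FMM}. For discrete observations there is no spare randomness in the data,
and $\psi$ may be chosen with full knowledge of the estimator.

We describe a method, UPI (\emph{universal plug-in}), that overcomes this. On
every problem it gives a nonrandomised $\hat\theta$ such that, for all
Hilbert-valued $\psi$,
\begin{equation}\label{Eq:headline}
\E\,\|\psi(\hat\theta(\bx))-\psi(\bt)\|\le
C\inf_{\phi}\sup_{\theta}\left(\E_\theta\|\phi(\bx)-\psi(\theta)\|^2\right)^{1/2},
\end{equation}
where $C$ is an absolute constant and the left side is averaged over the prior.
Consequently UPI is invariant, and is consistent for every structural parameter
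that has a uniformly consistent estimator, at every rate that such an estimator
attains. To our knowledge, no bound of this kind was known. The proof uses the
barrier method of spectral sparsification \cite{BSS,LeeSun,CMP}. The main new step
is to express the error at the $i$th most probable observation in a space of
dimension less than $i$, however large the parameter space is.

We then show that the usual kinds of method cannot do the same. Methods that
ignore the prior fail, as Dowe conjectured. So do all invariant methods that treat
each observation separately, including Bayes estimators with any invariant loss.
RKL fails already on a Gaussian problem with a binary structural parameter.

We remark that our guarantees concern proper priors and are averages over the
prior. This is weaker than the consistency at every parameter value considered in
\cite{RKL}. Theorem~\ref{T:prior} shows that no method has that stronger property
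in the present generality.

\section{Definitions}

\subsection{Point estimation}

An \emph{estimation problem} consists of standard Borel spaces $\Theta$ and $X$,
distributions $P_\theta$ on $X$ with jointly measurable densities $f(x|\theta)$
relative to a $\sigma$-finite measure, and a prior probability measure $h$ on
$\Theta$. We write $(\bt,\bx)$ for the resulting random pair, $r$ for the law of
$\bx$, and $h_x$ for the posterior, whose density relative to $h$ is proportional
to $f(x|\cdot)$. On the $r$-null set where this cannot be normalised, let $h_x=h$.
The symbols $\E$ and $\E_\theta$ denote expectation under the joint law and under
$P_\theta$, and $\E(Z;A)\defeq\E(Z\ind\{\bx\in A\})$. A problem is
\emph{continuous} if $r$ has no atoms.

An \emph{estimator} is a measurable map $\hat\theta:X\to\Theta$. Since optima need
not be unique, we follow \cite{BH} in letting an \emph{estimation method} assign a
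nonempty set of estimators to each problem. Guarantees are required of every
member of the set.

A \emph{feature} is a measurable map $\psi$ from $\Theta$ to a separable real
Hilbert space $\Hil$. For measurable $\phi:X\to\Hil$, let
$R_\theta(\phi,\psi)\defeq\E_\theta\|\phi(\bx)-\psi(\theta)\|^2$. The minimax and
Bayes risks of $\psi$ are
\[
M(\psi)\defeq\inf_\phi\sup_\theta R_\theta(\phi,\psi),\qquad
B(\psi)\defeq\inf_\phi\int R_\theta(\phi,\psi)\,h(\mathrm{d}\theta),
\]
and the \emph{plug-in error} of $\hat\theta$ is
\[
\Delta_\psi\defeq\|\psi(\hat\theta(\bx))-\psi(\bt)\|.
\]
By composing $\psi$ with an embedding, one covers any loss that is a squared
Hilbert distance. Examples are absolute error, Hamming loss, total variation
distance and squared Hellinger distance.

\subsection{Invariance}

A \emph{change of representation} is a pair of Borel isomorphisms
$a:\Theta\to\Theta'$ and $b:X\to X'$ between two problems, such that $a$ carries
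$h$ to $h'$ and $b$ carries each $P_\theta$ to $P'_{a(\theta)}$.

\begin{defi}[Invariance]
A method is \emph{invariant} if, for every change of representation,
$\hat\theta\mapsto a\circ\hat\theta\circ b^{-1}$ maps its estimators for the first
problem onto its estimators for the second.
\end{defi}

\subsection{Consistency}

Consider a sequence of problems indexed by $N$, each with a feature $\psi_N$ that
plays the role of the structural parameter. The spaces and the prior may change
arbitrarily with $N$.

\begin{defi}[Consistency]\label{D:cons}
The sequence is \emph{solvable} if there are $\phi_N$ such that
\[
\sup_\theta P_\theta\left(\|\phi_N(\bx)-\psi_N(\theta)\|>t\right)\to0
\quad\text{for every }t>0.
\]
A method is \emph{consistent} on the sequence if $\Delta_{\psi_N}\to0$ in
probability under the joint laws, whichever of its estimators are chosen. It is
\emph{consistent in general} if it is consistent on every solvable sequence.
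\end{defi}

\subsection{The Neyman-Scott problem}

In the Neyman-Scott problem, $\theta=(\sigma^2,\mu_1,\ldots,\mu_N)$, and the
observations $x_{nj}\sim\mathcal{N}(\mu_n,\sigma^2)$, for $n\le N$ and $j\le J$,
are independent, with $J\ge2$ fixed. The maximum likelihood estimate $s^2$ of
$\sigma^2$ satisfies $NJs^2/\sigma^2\sim\chi^2_{N(J-1)}$. It is therefore
inconsistent, although the problem is solvable for the feature $\log\sigma^2$.

The RKL estimate of $\sigma^2$ is $1/\E(\boldsymbol{\sigma}^{-2}|x)$, and
\cite[Theorem~1]{RKL} asserts its consistency for all non-degenerate priors,
improper ones included. That assertion is too broad. Under the Jeffreys prior
$\sigma^{-N-1}\,\mathrm{d}\sigma\,\mathrm{d}\mu$, the posterior of
$\boldsymbol{\sigma}^{-2}$ is Gamma with shape $NJ/2$ and rate $NJs^2/2$, so RKL
returns $s^2$. Our proofs do not use the assertion.

\section{The UPI estimator}

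\begin{defi}
An estimator $\hat\theta$ is a \emph{universal plug-in (UPI) estimator} if it has
the following properties.
\begin{enumerate}
\item[(U1)] There are measurable sets $A_1\subseteq A_2\subseteq\cdots\subseteq X$
with $r(A_k)\ge1-2^{-k}$ such that, for every feature $\psi$ and every $k\ge1$,
\[
\E(\Delta_\psi^2;A_k)\le 42\,k\,M(\psi).
\]
\item[(U2)] If the problem is continuous, $\E\Delta_\psi^2\le3B(\psi)$ for every
feature $\psi$.
\item[(U3)] For $r$-almost every $x$, if $h_x(\{\theta\})>1/2$ then
$\hat\theta(x)=\theta$.
\end{enumerate}
The UPI method assigns to each problem its set of UPI estimators.
\end{defi}

Neither the estimator nor the sets $A_k$ may depend on $\psi$. Our main result is
that these demands can always be met.

\begin{thm}\label{T:main}
Every estimation problem has a UPI estimator. For any $\varepsilon>0$, it can be
chosen so that (U2) holds with $2+\varepsilon$ in place of $3$.
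\end{thm}

The case $p=1$ of the following consequence is \eqref{Eq:headline}.

\begin{cor}\label{C:risk}
For every UPI estimator and every feature $\psi$:
\begin{enumerate}
\item[(a)] $\E\Delta_\psi^p\le C_p\,M(\psi)^{p/2}$ for $0<p<2$, where $C_p$ depends
only on $p$.
\item[(b)] If $\psi(\Theta)$ has diameter at most $1$, then
$\E\Delta_\psi^2\le43\,M(\psi)\log_2(2/M(\psi))$, read as $0$ when $M(\psi)=0$.
\end{enumerate}
\end{cor}

\begin{proof}
Write $M=M(\psi)$ and $A_0=\emptyset$. H\"older's inequality on each
$A_k\setminus A_{k-1}$ gives
\[
\E\Delta_\psi^p\le\sum_{k\ge1}(42kM)^{p/2}\,2^{-(k-1)(1-p/2)},
\]
which proves (a). In (b) we may assume $0<M\le1$. Then
$\E\Delta_\psi^2\le42kM+2^{-k}$, and we take $k=\lfloor\log_2(2/M)\rfloor$.
\end{proof}

To prove Theorem~\ref{T:main}, we treat the atomless and atomic parts of $r$
separately.

\subsection{Continuous observations}

Here we use purification, in the spirit of \cite{DWW}. Observations are grouped
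into cells on which the posterior is nearly constant, and the position within a
cell takes the place of a random draw.

\begin{lemma}\label{L:cont}
Let $Y\subseteq X$ be measurable and contain no atom of $r$, and let $0<\eta<1$.
There is a measurable $\hat\theta:Y\to\Theta$ such that, for all $\psi$ and $\phi$,
\begin{equation}\label{Eq:cont}
\E(\Delta_\psi^2;Y)\le\frac{2}{1-\sqrt\eta}\,
\E\left(\|\phi(\bx)-\psi(\bt)\|^2;Y\right).
\end{equation}
\end{lemma}

\begin{proof}
The space $L^1(h)$ is separable, and the distance from $\mathrm{d}h_x/\mathrm{d}h$
to any fixed element of it is measurable in $x$. We can therefore partition $Y$
into countably many measurable cells, within each of which posterior densities are
at most $\eta$ apart in $L^1(h)$. On null cells let $\hat\theta$ be constant.

Let $D$ be any other cell, and write $\E_D$ for expectation given $\bx\in D$. An
atomless probability measure on a standard Borel space can be mapped measurably
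onto any probability measure on such a space (see \cite[Theorem~17.41]{Kechris}).
Choose $\hat\theta$ on $D$ so that, given $\bx\in D$, the variables
$\hat\theta(\bx)$ and $\bt$ have the same law.

Suppose that $\psi$ is bounded. Translating $\psi$ and $\phi$ together, assume
$\E_D\psi(\bt)=0$. Put
\[
u(x)=\int\psi\,\mathrm{d}h_x,\qquad
V=\E_D\|\psi(\bt)\|^2=\E_D\|\psi(\hat\theta(\bx))\|^2 .
\]
For $x,x'\in D$, the Cauchy-Schwarz inequality for the measure $|h_x-h_{x'}|$ gives
\[
\|u(x)-u(x')\|^2\le\eta\int\|\psi\|^2\,\mathrm{d}(h_x+h_{x'}).
\]
Averaging over independent $x,x'$ drawn from $r(\cdot|D)$ yields
$\E_D\|u(\bx)\|^2\le\eta V$. Hence
\begin{align*}
\E_D\Delta_\psi^2&=2V-2\E_D\langle\psi(\hat\theta(\bx)),u(\bx)\rangle
\le2(1+\sqrt\eta)V,\\
\E_D\|\phi(\bx)-\psi(\bt)\|^2&\ge V-\E_D\|u(\bx)\|^2\ge(1-\eta)V.
\end{align*}
Summing over cells proves \eqref{Eq:cont} for bounded $\psi$. In general, project
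both $\psi$ and $\phi$ onto the ball of radius $t$. This does not increase the
right side of \eqref{Eq:cont}, and Fatou's lemma applies to the left side as
$t\to\infty$.
\end{proof}

\subsection{Discrete observations}

We need a one-sided version of the randomised barrier argument of
\cite{LeeSun,CMP}, which descends from \cite{BSS}, and we include its proof. Below,
$\preceq$ is the positive semidefinite order and $L^+$ is the pseudoinverse of $L$.

\begin{lemma}\label{L:barrier}
Let $v_1,\ldots,v_n$ be independent bounded random vectors in a Euclidean space,
and put $Q_i=\E v_iv_i^{\top}$ and $L=\sum_iQ_i$. There are nonnegative random
variables $w_i$ such that $\E w_i\le\tr(L^+Q_i)$ and, almost surely,
\[
\sum_{i=1}^n\frac{v_iv_i^{\top}}{1+w_i}\preceq2L.
\]
\end{lemma}

\begin{proof}
Each $v_i$ lies almost surely in the range of $L$. Restricting to that range, we
may assume that $L$ is invertible. Set $G_0=L$ and
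\begin{equation}\label{Eq:update}
K_i=G_{i-1}+Q_i,\qquad w_i=v_i^{\top}K_i^{-1}v_i,\qquad
G_i=K_i-\frac{v_iv_i^{\top}}{1+w_i}.
\end{equation}
Direct multiplication gives $G_i^{-1}=K_i^{-1}+K_i^{-1}v_iv_i^{\top}K_i^{-1}$, so by
induction every $G_i$ is positive definite. For $i=n$ this is the required matrix
inequality.

The matrix $Z=K_i^{-1/2}Q_iK_i^{-1/2}$ has eigenvalues in $[0,1)$, so
$I+Z\preceq(I-Z)^{-1}$. Since $K_i$ depends only on $v_1,\ldots,v_{i-1}$,
\begin{equation}\label{Eq:super}
\E(G_i^{-1}|v_1,\ldots,v_{i-1})=K_i^{-1}+K_i^{-1}Q_iK_i^{-1}
\preceq(K_i-Q_i)^{-1}=G_{i-1}^{-1}.
\end{equation}
Thus $\E G_i^{-1}\preceq L^{-1}$ for all $i$. Finally,
\begin{equation}\label{Eq:wi}
\E(w_i|v_1,\ldots,v_{i-1})=\tr(K_i^{-1}Q_i)\le\tr(G_{i-1}^{-1}Q_i),
\end{equation}
and taking expectations completes the proof.
\end{proof}

The next lemma is the core of the construction. The value $\psi(\hat\theta(x))$ is
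hard to control directly, because $\psi$ can be tailored to $\hat\theta$. However, a
good estimator $\phi$ of $\psi$ must also be good when $\hat\theta(x)$ is the true
parameter. Hence $\psi(\hat\theta(x))$ is close to an average of values of $\phi$,
and it suffices to average over observations at least as probable as $x$. There are
at most $1/r(\{x\})$ of these.

\begin{lemma}\label{L:half}
Let $S$ be a nonempty set of atoms of $r$. There are a finite set $D\subseteq S$
with $r(D)\ge r(S)/2$ and a map $\hat\theta:D\to\Theta$ such that, for all $\psi$
and $\phi$,
\[
\sum_{x\in D}r(\{x\})\,\|\psi(\hat\theta(x))-\phi(x)\|^2
\le27\sup_\theta R_\theta(\phi,\psi).
\]
\end{lemma}

\begin{proof}
Let $m=r(S)$. List $S$ as $x_1,x_2,\ldots$ so that $r_i=r(\{x_i\})$ is
nonincreasing, and fix $n\ge1$ with $\sum_{i>n}r_i\le r_1/4$. Put
$p_i(\theta)=P_\theta(\{x_i\})$ and $U_i=p_1+\cdots+p_i$. Bayes' rule reads
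\begin{equation}\label{Eq:bayes}
r_i\,h_{x_i}(\mathrm{d}\theta)=p_i(\theta)\,h(\mathrm{d}\theta).
\end{equation}
Draw $\theta_i\sim h_{x_i}$ independently for $i\le n$. Almost surely
$p_i(\theta_i)>0$, so with $e_j$ the standard basis of $\setR^n$ we can define
\[
v_i\defeq\sqrt{r_i}\left(\sum_{j\le i}\frac{p_j(\theta_i)}{U_i(\theta_i)}\,e_j-e_i\right).
\]
Take $Q_i$, $L$ and $w_i$ from Lemma~\ref{L:barrier}, and set
\[
D\defeq\{x_i:\ i\le n,\ w_i\le4,\ U_i(\theta_i)\ge m/4\},\qquad
\hat\theta(x_i)\defeq\theta_i.
\]

\emph{The mass of $D$.} The vectors $v_1,\ldots,v_i$ are supported on the first $i$
coordinates and have coordinate sum zero. Thus $L_i=Q_1+\cdots+Q_i$ has rank at
most $i-1$. As $L_i\preceq L$, it follows that $\tr(L^+L_i)\le i-1$. Since the $r_i$
are nonincreasing, summation by parts gives
\begin{equation}\label{Eq:lev}
\sum_{i\le n}r_i\tr(L^+Q_i)\le\sum_{i=2}^nr_i\le m-r_1.
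\end{equation}
By Markov's inequality, the expected mass of the $x_i$ with $w_i>4$ is at most
$(m-r_1)/4$. By \eqref{Eq:bayes}, the expected mass of those with
$U_i(\theta_i)<m/4$ is
\begin{equation}\label{Eq:U}
\int\sum_{i\le n}p_i(\theta)\ind\{U_i(\theta)<m/4\}\,h(\mathrm{d}\theta)\le\frac m4,
\end{equation}
because the inner sum is either empty or equal to some $U_j(\theta)<m/4$. Adding
the atoms with $i>n$, the expectation of $r(S\setminus D)$ is at most $m/2$. Fix an
outcome for which $r(D)\ge m/2$ and the matrix inequality of Lemma~\ref{L:barrier}
holds. Then
\begin{equation}\label{Eq:tenL}
\sum_{x_i\in D}v_iv_i^{\top}\preceq10L.
\end{equation}
No feature has been used so far.

\emph{The error on $D$.} Take any $\psi$ and $\phi$ with
$\rho=\sup_\theta R_\theta(\phi,\psi)<\infty$. Where $U_i(\theta)>0$, let
\[
a_i(\theta)\defeq\frac1{U_i(\theta)}\sum_{j\le i}p_j(\theta)\phi(x_j).
\]
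By Jensen's inequality, $\|a_i(\theta)-\psi(\theta)\|^2\le\rho/U_i(\theta)$. Therefore
\begin{equation}\label{Eq:anchor}
\sum_{x_i\in D}r_i\|\psi(\theta_i)-a_i(\theta_i)\|^2\le4\rho.
\end{equation}

Next fix $\theta$, and let $V_i=\min_{c\in\Hil}\sum_{j\le i}p_j(\theta)\|\phi(x_j)-c\|^2$,
with $V_0=0$. The minimum is attained at $a_i(\theta)$, so
$V_i\ge V_{i-1}+p_i(\theta)\|\phi(x_i)-a_i(\theta)\|^2$, where terms with
$p_i(\theta)=0$ are read as zero. Summing, and using $c=\psi(\theta)$ to bound $V_n$,
\begin{equation}\label{Eq:running}
\sum_{i\le n}p_i(\theta)\|a_i(\theta)-\phi(x_i)\|^2\le V_n\le\rho.
\end{equation}
Let $\Gamma$ be the Gram matrix of $\phi(x_1),\ldots,\phi(x_n)$. Then
$v_i^{\top}\Gamma v_i=r_i\|a_i(\theta_i)-\phi(x_i)\|^2$. Applying \eqref{Eq:tenL},
\eqref{Eq:bayes} and \eqref{Eq:running} in turn,
\begin{align}
\sum_{x_i\in D}r_i\|a_i(\theta_i)-\phi(x_i)\|^2&\le10\tr(\Gamma L)\nonumber\\
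&=10\int\sum_{i\le n}p_i(\theta)\|a_i(\theta)-\phi(x_i)\|^2\,h(\mathrm{d}\theta)
\le10\rho.\label{Eq:energy}
\end{align}
Minkowski's inequality combines \eqref{Eq:anchor} and \eqref{Eq:energy} into the
bound $(2+\sqrt{10})^2\rho\le27\rho$.
\end{proof}

\subsection{The complete estimator}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $X_0$ be the set of $x$ for which some $\theta$ has posterior probability above
$1/2$, and let $\hat\theta(x)$ be that $\theta$. Only the countably many atoms of $h$
can occur, so this is measurable, and it gives (U3). For $x\in X_0$,
\begin{equation}\label{Eq:majority}
\E(\Delta_\psi^2|x)\le2\,\E\left(\|\phi(x)-\psi(\bt)\|^2\,\middle|\,x\right).
\end{equation}
Indeed, suppose the right side is finite, and let $u$ and $V$ be the posterior mean
and variance of $\psi(\bt)$. Then $\E(\Delta_\psi^2|x)=V+\|u-\psi(\hat\theta(x))\|^2$.
Since $\Delta_\psi$ vanishes with posterior probability above $1/2$, Cauchy-Schwarz
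bounds the last term by $\frac12\E(\Delta_\psi^2|x)$. So $\E(\Delta_\psi^2|x)\le2V$,
which implies \eqref{Eq:majority}.

Let $S_1$ be the set of atoms of $r$ outside $X_0$, and let
$Y=X\setminus(X_0\cup S_1)$. Define $\hat\theta$ on $Y$ by Lemma~\ref{L:cont}, with
$\eta$ so small that $2/(1-\sqrt\eta)\le\min(3,2+\varepsilon)$. In a continuous
problem $S_1$ is empty, so \eqref{Eq:cont} and \eqref{Eq:majority} give (U2) and its
refinement.

For $k=1,2,\ldots$, apply Lemma~\ref{L:half} to $S_k$ to define $\hat\theta$ on a set
$D_k$, and put $S_{k+1}=S_k\setminus D_k$. (If $S_k$ is empty, so is $D_k$.) Then
$r(S_{k+1})\le2^{-k}$, so every atom is eventually assigned an estimate. Put
$A_k=X\setminus S_{k+1}$.

Let $\rho=\sup_\theta R_\theta(\phi,\psi)$. The contribution of $X_0\cup Y$ to
$\E(\Delta_\psi^2;A_k)$ is at most $3\rho$. On $D_1\cup\cdots\cup D_k$ we pass through
$\phi(\bx)$, using Lemma~\ref{L:half} and Minkowski's inequality. Altogether,
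\[
\E(\Delta_\psi^2;A_k)\le3\rho+\left(\sqrt{27k}+1\right)^2\rho\le42k\rho.
\]
Taking the infimum over $\phi$ gives (U1).
\end{proof}

When $\Theta$ and $X$ are finite, the construction needs no random draws. In the
proof of Lemma~\ref{L:half}, consider
\[
\Phi_i=\sum_{j\le i}r_j\left(\frac{w_j}4+\ind\left\{U_j(\theta_j)<\frac m4\right\}\right)
+\sum_{i<j\le n}r_j\left(\frac{\tr(G_i^{-1}Q_j)}4+h_{x_j}\!\left(U_j<\frac m4\right)\right).
\]
By \eqref{Eq:super} and \eqref{Eq:wi} this is a supermartingale, and by
\eqref{Eq:lev} and \eqref{Eq:U} it starts from at most $m/2-r_1/4$. Choosing each
$\theta_i$ in the support of $h_{x_i}$ to minimise $\Phi_i$ therefore ensures
$r(D)\ge m/2$. With the updates \eqref{Eq:update}, a UPI estimator is obtained in a
number of arithmetic operations polynomial in $|\Theta|$ and $|X|$. By contrast,
computing Strict MML is NP-hard \cite{FW}.

\section{Invariance and consistency}

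\begin{lemma}
UPI is invariant.
\end{lemma}

\begin{proof}
A change of representation induces a bijection between the features of the two
problems. It preserves $M$, $B$, the marginal, the posterior and the plug-in errors,
and (U1)--(U3) refer to nothing else.
\end{proof}

\begin{thm}\label{T:cons}
UPI is consistent in general. Moreover:
\begin{enumerate}
\item[(a)] If $\|\phi_N(\bx)-\psi_N(\theta)\|=O_P(\delta_N)$ uniformly in $\theta$ for
some $\phi_N$, then $\Delta_{\psi_N}=O_P(\delta_N)$ under the joint laws.
\item[(b)] On continuous problems, UPI is consistent whenever some $\phi_N$ satisfy
$\|\phi_N(\bx)-\psi_N(\bt)\|\to0$ in probability under the joint laws.
\item[(c)] Suppose that $\Theta$ is fixed and countable, $h$ is fixed and positive, and
the $N$th problem observes the first $N$ terms of a sequence. If the posterior
probability of $\theta$ tends to $1$ almost surely under $\theta$, then almost surely
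under $\theta$ the UPI estimate eventually equals $\theta$.
\end{enumerate}
\end{thm}

\begin{proof}
The Gaussian kernel is positive definite on any Hilbert space \cite{Schoenberg}.
Hence there is a continuous map $F$ from $\Hil$ to a separable Hilbert space with
\[
\|F(y)-F(z)\|^2=1-e^{-\|y-z\|^2}.
\]
On a solvable sequence, the estimators $F\circ\phi_N$ show that
$M(F\circ\psi_N)\to0$. Corollary~\ref{C:risk}(b), applied to $F\circ\psi_N$, gives
$\E(1-\exp(-\Delta_{\psi_N}^2))\to0$, which is consistency.

For (a), the features $\psi_N/(t_N\delta_N)$ form a solvable sequence for every
$t_N\to\infty$. Thus $\Delta_{\psi_N}/(t_N\delta_N)\to0$ in probability for every such
sequence, which is equivalent to the claim. In (b) we have $B(F\circ\psi_N)\to0$, and
use (U2). Part (c) follows from (U3).
\end{proof}

Part (c) shows that UPI retains the guarantee proved for the posterior mode in
\cite{BH}. The other statements apply to incidental parameter problems of any form.
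We give two instances.

\begin{cor}
Over any sequence of proper priors, UPI's joint estimate of all the parameters
satisfies the following.
\begin{enumerate}
\item[(a)] In the Neyman-Scott problem,
$\displaystyle\E(\log\hat\sigma^2-\log\boldsymbol{\sigma}^2)^2\le\frac{6+o(1)}{N(J-1)}$.
\item[(b)] Let $x_{n0},x_{n1}$, for $n\le N$, be independent binary variables with
log-odds $\lambda_n$ and $\lambda_n+\beta$, all parameters lying in a fixed bounded
interval. Then $\hat\beta-\boldsymbol{\beta}=O_P(N^{-1/2})$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), a constant shift of $\log s^2$ has risk
$\operatorname{Var}(\log\chi^2_{N(J-1)})\sim2/(N(J-1))$ at every $\theta$, and (U2)
applies. For (b), the numbers of pairs $(0,1)$ and $(1,0)$ have means of order $N$, in
ratio $e^\beta$, and variances at most $N$. The logarithm of their ratio therefore
estimates $\beta$ with error $O_P(N^{-1/2})$ uniformly, and Theorem~\ref{T:cons}(a)
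applies.
\end{proof}

\section{General limits on consistency}

UPI is an unusual method. It is judged on average over the prior, and it coordinates
its answers across observations that did not occur. We now show that neither property
can be avoided, and then that our bounds are sharp.

\subsection{The prior is needed}

The following argument adapts the feature to the true parameter, as do the lower bounds
of \cite{BR,Han}. Restrict the Neyman-Scott problem to $\sigma^2\in[1,2]$ and
$\mu_n\in[0,1]$, and for $a\in[0,1]^{\setN}$ let
$\psi^a_N(\theta)=\frac1N\sum_{n\le N}(\mu_n-a_n)^2$.

\begin{thm}\label{T:prior}
Each sequence $(\psi^a_N)$ is solvable. However, for any sequence of estimators, even
randomised ones, there is an $a$ for which $\psi_N^a(\hat\theta_N)$ is inconsistent at
the parameter value $\sigma^2=1$, $\mu=a$. Consequently, no method whose estimators are
independent of the prior is consistent in general.
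\end{thm}

\begin{proof}
The statistic $\frac1N\sum_n(x_{n1}-a_n)(x_{n2}-a_n)$ is unbiased for $\psi^a_N$, with
variance at most $8/N$. This proves solvability.

At $\sigma^2=1$, $\mu=a$, the plug-in error is $\frac1N\sum_n(\hat\mu_n-a_n)^2\in[0,1]$.
Call its expectation $e_N(a)$. If the $a_n$ are independent and uniform, the mean of
$e_N(a)$ is at least $c$, where $c>0$ is the Bayes risk for estimating one uniform mean
from $J$ observations. By the reverse Fatou lemma, some $a$ has
$\limsup_Ne_N(a)\ge c$. For the last statement, take priors that give this parameter
value probability $1/2$. As the expected error is continuous in $\theta$, priors with
positive densities can be used instead.
\end{proof}

\subsection{Bayes estimators do not suffice}

Call a method \emph{pointwise} if, on each problem, it specifies sets
$T(x)\subseteq\Theta$ and accepts exactly the estimators with $\hat\theta(x)\in T(x)$ for
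all $x$. This includes maximum likelihood, Bayes estimators with any loss function, and
every method that returns a unique estimator.

\begin{thm}\label{T:pointwise}
No invariant pointwise method is consistent in general.
\end{thm}

\begin{proof}
Let $\Theta=X=\{0,1\}^N$ with the uniform prior, and obtain $x$ from $\theta$ by flipping
one uniformly chosen bit. Let $\psi_N(\theta)\in\setR^2$ consist of the parity of $\theta$
and its first bit. The parity is determined by $x$, and the first bit equals $x_1$ with
probability $1-1/N$. The sequence is therefore solvable.

Each isometry of the cube, applied to both spaces, maps the problem to itself. These
isometries act transitively on pairs at a given Hamming distance. Invariance therefore
forces $T(x)$ to consist of all points whose distance from $x$ lies in some fixed nonempty
set. Take $d$ in that set. The method accepts the estimator that flips the first $d$ bits
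of $x$. If $d=0$, the estimated parity is always wrong. If $d\ge1$, the estimated first bit
is wrong with probability $1-1/N$.
\end{proof}

This proof can exploit ties. For losses based on divergences, failure occurs without ties,
on an ordinary incidental parameter problem. Let $k=2^{20}$ and observe independent
$x_n\sim\mathcal{N}(\beta e_{\lambda_n},I_k)$ for $n\le N$, where $\beta\in\{0,1\}$ is
structural and $\lambda_n\in\{1,\ldots,k\}$ is incidental. Give the parameters independent
uniform priors, and identify $\theta$ with the mean vector in $\setR^{kN}$. The problem is
solvable for $\beta$, since $\frac1N\sum_{n,j}x_{nj}\sim\mathcal{N}(\beta,k/N)$.

\begin{thm}\label{T:div}
Consider any loss $g_N(\|\theta-\theta'\|^2)$, with $g_N$ real-valued and nondecreasing and
$g_N(N)>g_N(0)$. If $\beta=1$, then for every sequence $(\lambda_n)$, almost surely the
unique Bayes estimate is $\hat\theta=0$ for all large $N$.
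\end{thm}

By data processing, every $f$-divergence between two of these Gaussians is a nondecreasing
function of $\|\theta-\theta'\|$. The theorem thus covers RKL, forward Kullback-Leibler,
Hellinger and total variation losses, as well as the posterior mode.

\begin{proof}
Let $p=h_x(\{0\})$. For $\theta'\ne0$, let $q$ be the posterior probability that
$\|\bt-\theta'\|^2<N$. The posterior expected loss of $0$ is $pg_N(0)+(1-p)g_N(N)$, and that
of $\theta'$ is at least $qg_N(0)+(1-q)g_N(N)$. It suffices to show that $q<p$ for all
$\theta'\ne0$.

The points counted by $q$ are nonzero and differ from $\theta'$ in fewer than $N/2$ of the
$\lambda_n$. There are at most $2^Nk^{N/2}$ of them, so
\[
\frac1N\log\frac qp\le\log2-\frac{\log k}2-\frac12+\frac1N\sum_{n\le N}\max_jx_{nj}.
\]
The maxima are independent and identically distributed, with mean at most
$1+\sqrt{2\log k}$. The right side does not depend on $\theta'$, and converges almost surely
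to a limit below $-0.4$.
\end{proof}

\subsection{The bounds are sharp}

\begin{thm}\label{T:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If the prior has no atoms, then for every estimator and $\varepsilon>0$ there is a
feature with $B(\psi)\le1$ and $\E\Delta_\psi^2\ge2-\varepsilon$.
\item[(b)] For each $n\ge2$ there is a finite problem on which every estimator admits a feature
$\psi:\Theta\to[0,1]$ with $M(\psi)\le1/n$ and $\E\Delta_\psi^2\ge(\log n)/(2n)$.
\item[(c)] For Bernoulli trials with the uniform prior, every sequence of estimators is
inconsistent for some feature that can be estimated consistently at every $\theta$.
\item[(d)] If features may take values in arbitrary finite metric spaces, no method is
consistent in general.
\end{enumerate}
\end{thm}

Parts (a) and (b) show that the constant $2$ and the logarithm are optimal, and that
Corollary~\ref{C:risk}(a) fails at $p=2$. By (c), for discrete observations one can neither
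replace $M$ by $B$ nor drop the uniformity in Definition~\ref{D:cons}. By (d), some condition
on the geometry of the loss is necessary.

\begin{proof}
(a) Take a refining sequence of finite partitions of $\Theta$ that separates points. For each
partition, let $\psi$ map its cells to orthonormal vectors. The estimator $\phi=0$ has risk
$1$. The posterior has no atoms, so $\hat\theta(\bx)\ne\bt$ almost surely, and
$\E\Delta_\psi^2\to2$ along the sequence.

(b) Let $\bt$ be a uniform word of length $n$ over $2n$ letters. Observe its prefix of length
$j$, where $j$ is independent of $\bt$ and uniform on $\{0,\ldots,n-1\}$. Given an estimator,
mark the prefix of length $j+1$ of $\hat\theta(x)$, for every word $x$ of every length $j<n$.
At most a fraction $1/(2n)$ of the words of each length is marked.

Let $\psi(\theta)=d^{-1/2}$ if the shortest marked prefix of $\theta$ has length $d$, and
$\psi(\theta)=0$ if there is none. Define $\phi(x)$ by the same rule. Then $\phi$ errs only
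when $j<d$, so its risk is at most $(d/n)(1/d)=1/n$. On the other hand,
$\psi(\hat\theta(x))\ge(j+1)^{-1/2}$ always, while $\psi(\bt)=0$ with probability at least
$1/2$, independently of $j$. Hence $\E\Delta_\psi^2\ge\frac1{2n}\sum_{j<n}\frac1{j+1}$.

(c) Together, the estimators take countably many values. Choose a closed set
$C\subseteq[0,1]$ of measure at least $1/2$ that avoids them, and let $\psi=\ind_C$. The plug-in
estimate is always $0$. Yet $\ind\{\operatorname{dist}(\bar x_N,C)\le N^{-1/3}\}$, with
$\bar x_N$ the sample mean, is consistent for $\psi$ at every $\theta$.

(d) Let $H=\sum_{k\le N}1/k$. Take a finite connected $N$-regular bipartite graph of girth at
least $2H$, for example a component of the bipartite double cover of a graph from \cite{ES}.
Call its sides $\Theta$ and $X$, and colour its edges properly with $1,\ldots,N$, by K\H{o}nig's
theorem. Let $\bt$ be uniform, and observe its neighbour along colour $k$ with probability
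$1/(kH)$. Then $\bx$ is also uniform.

Given an estimator, select for each $x$ the first edge of a shortest path from $x$ to
$\hat\theta(x)$. If $a$ selected edges meet a vertex $\theta$, call the $\lceil a/2\rceil$ of
them with the highest colours \emph{long}. Their colours are at least $\lceil a/2\rceil$, so
their total probability under $\theta$ is at most $1/H$. Give long edges length $1$ and all
others length $1/H$. Let $d$ be the resulting path metric on the vertices, and let
$\psi(\theta)=\theta$.

For every $\theta$ we have $P_\theta(d(\bx,\theta)>1/H)\le1/H$, so the sequence is solvable.
At least half of the $x$ select a long edge. For these, $d(x,\hat\theta(x))\ge1$: a path of
smaller length would have fewer than $H$ edges, so by the girth condition it would be the
shortest path used above, which begins with the long edge. Thus
$d(\hat\theta(\bx),\bt)\ge1-1/H$ with probability at least $1/2-1/H$.
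\end{proof}

\section{Conclusions and future research}

We have shown that invariance is compatible with consistency on general estimation problems,
partially consistent ones included. One nonrandomised estimate serves every Hilbert-valued
function of the parameter, on average over the prior, at every rate that an estimator designed
for that function can guarantee.

Under Definition~\ref{D:cons}, Dowe's conjecture is right that the prior is indispensable.
Message length, however, plays no part in the solution. UPI inherits from the MML literature the
idea of imitating a false oracle, and it does so by choosing the estimates at different
observations jointly.

UPI estimators need not be smooth or asymptotically efficient, and our algorithm works with the
whole likelihood table. It remains open whether such an estimator can be evaluated at a single
observation from a short random seed and a posterior sampler. We also do not know whether the
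logarithm in Corollary~\ref{C:risk}(b) is needed for two-valued features.

\begin{thebibliography}{99}

\bibitem{NS} J.~Neyman, E.~L. Scott, Consistent estimates based on partially consistent
observations, Econometrica 16 (1948) 1--32.

\bibitem{Lancaster} T.~Lancaster, The incidental parameter problem since 1948,
J. Econometrics 95 (2000) 391--413.

\bibitem{DBOW} D.~L. Dowe, R.~A. Baxter, J.~J. Oliver, C.~S. Wallace, Point estimation using
the Kullback-Leibler loss function and MML, in: Proc. PAKDD-98, Springer, 1998, pp. 87--95.

\bibitem{Dowe} D.~L. Dowe, Foreword re C.~S. Wallace, Computer J. 51 (2008) 523--560.

\bibitem{BrandMML} M.~Brand, MML is not consistent for Neyman-Scott, arXiv:1610.04336.

\bibitem{BH} M.~Brand, T.~Hendrey, A taxonomy of estimator consistency on discrete estimation
problems, arXiv:1909.05582.

\bibitem{RKL} M.~Brand, RKL: a general, invariant Bayes solution for Neyman-Scott,
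arXiv:1707.06366.

\bibitem{ShenLouis} W.~Shen, T.~A. Louis, Triple-goal estimates in two-stage hierarchical
models, J. Roy. Statist. Soc. B 60 (1998) 455--471.

\bibitem{BR} P.~J. Bickel, Y.~Ritov, Nonparametric estimators which can be ``plugged-in'',
Ann. Statist. 31 (2003) 1033--1053.

\bibitem{ADOS} J.~Acharya, H.~Das, A.~Orlitsky, A.~T. Suresh, A unified maximum likelihood
approach for estimating symmetric properties of discrete distributions, in: Proc. ICML, 2017.

\bibitem{Han} Y.~Han, On the high accuracy limitation of adaptive property estimation,
arXiv:2008.11964.

\bibitem{Wallace} C.~S. Wallace, False oracles and SMML estimators, in: Information,
Statistics and Induction in Science, World Scientific, 1996, pp. 304--316.

\bibitem{CoverHart} T.~M. Cover, P.~E. Hart, Nearest neighbor pattern classification,
IEEE Trans. Inform. Theory 13 (1967) 21--27.

\bibitem{BM} Y.~Blau, T.~Michaeli, The perception-distortion tradeoff, in: Proc. CVPR, 2018.

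\bibitem{DWW} A.~Dvoretzky, A.~Wald, J.~Wolfowitz, Elimination of randomization in certain
statistical decision procedures and zero-sum two-person games, Ann. Math. Statist. 22 (1951)
1--21.

\bibitem{FMM} D.~Freirich, T.~Michaeli, R.~Meir, A theory of the distortion-perception tradeoff
in Wasserstein space, in: Proc. NeurIPS, 2021.

\bibitem{BSS} J.~Batson, D.~A. Spielman, N.~Srivastava, Twice-Ramanujan sparsifiers,
SIAM J. Comput. 41 (2012) 1704--1721.

\bibitem{LeeSun} Y.~T. Lee, H.~Sun, Constructing linear-sized spectral sparsification in
almost-linear time, in: Proc. FOCS, 2015.

\bibitem{CMP} M.~B. Cohen, C.~Musco, J.~Pachocki, Online row sampling, arXiv:1604.05448.

\bibitem{Kechris} A.~S. Kechris, Classical Descriptive Set Theory, Springer, 1995.

\bibitem{FW} G.~E. Farr, C.~S. Wallace, The complexity of strict minimum message length
inference, Computer J. 45 (2002) 285--292.

\bibitem{Schoenberg} I.~J. Schoenberg, Metric spaces and positive definite functions,
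Trans. Amer. Math. Soc. 44 (1938) 522--536.

\bibitem{ES} P.~Erd\H{o}s, H.~Sachs, Regul\"are Graphen gegebener Taillenweite mit minimaler
Knotenzahl, Wiss. Z. Univ. Halle, Math.-Nat. 12 (1963) 251--257.

\end{thebibliography}

\end{document}
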